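# Sharp Sample Sizes for Joint Selection of Lagged Features and Auto-Regressive Lags: Theory without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many time points are needed to select $s$ active variables among $p$ lagged covariates when the errors follow an unknown autoregression. If the coefficients take finitely many values of size $b$ and the signal-to-noise ratio $sb^2$ diverges, the answer is $n^*=2s\log(p/s)/\log(sb^2)$. This is the number known for independent Gaussian designs with white noise. With $(1+\delta)n^*$ time points, a spike-and-slab posterior recovers every such coefficient vector exactly, and the error lags can be selected as if the errors were observed. The covariates may be any linear process whose innovations are independent with bounded densities. No stationarity, mixing, moment, eigenvalue or correlation condition is imposed on them. With $(1-\delta)n^*$ time points and a second-moment bound, no method finds a positive fraction of the active variables. For the Gaussian slab and $p=s^{\gamma+o(1)}$, the sharp threshold for recovering almost all active variables is $(2\gamma-1)s$. The proofs rest on a counting inequality: whatever the dynamics, very few wrong models leave a residual series that is predictable from its own past.

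## 1 Introduction

Regressions on lagged covariates with serially correlated errors are widely used in environmental and financial forecasting. Given series $x_{t,1},\dots,x_{t,p_0}$ and a set $J$ of $p$ candidate pairs (series, lag), the model is
$$
y_t=\sum_{(i,h)\in J}\beta_{i,h}\,x_{t-h,i}+\epsilon_t,\qquad
\epsilon_t=\sum_{l=1}^q\phi_l\epsilon_{t-l}+u_t,\qquad t=1,\dots,n. \tag{1}
$$
Wang, Li and Tsai [22] selected both sets of coefficients with the lasso. Manna and Ghosh [12] proposed spike-and-slab priors and studied selection consistency when $\log p=o(n)$. Their analysis of $\beta$ is conditional on $\phi$, and it restricts the correlations between active and inactive columns. Such restrictions are hard to meet when the columns are lags of the same persistent series. This paper asks how long the series must be for joint selection, and whether the dependence created by lagging makes it longer.

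The available time series results give sufficient conditions. The lasso bounds of Basu and Michailidis [2] assume stable processes and $n\gtrsim s\log p$, with a constant that depends on the spectral density. Mei and Shi [13] allow unit-root regressors. Huang, Ing and Tsay [6] prove selection consistency for unit-root responses with stationary predictors, of which $o(\sqrt n)$ may be active. For lags of a single white noise, Krahmer, Mendelson and Rauhut [8] obtain restricted isometry from $n\gtrsim s\log^2s\,\log^2p$. These results concern tractable algorithms and real coefficients. They do not locate the statistical limit.

That limit is known for independent Gaussian designs [20, 17, 5, 15, 11]. For binary coefficients and a large signal-to-noise ratio, Reeves, Xu and Zadik [15] showed that almost everything is recoverable above $2s\log(p/s)/\log(1+sb^2)$. For $s\le p^{1/2-c}$ they showed that almost nothing is recoverable below it. Tieplova, Lahiry and Barbier [18] computed the mutual information for independent AR(1) columns with $p$ proportional to $n$. We are not aware of a sharp information-theoretic threshold for a design that contains lags.

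Lags create a specific difficulty. A model whose coefficients are wrong by $v$ leaves the extra series $Xv$ in its residuals. In an independent design this is white noise of variance $\|v\|^2$. Now let $v=(1,\dots,1)$ on $s$ consecutive lags of a white noise. Then $Xv$ has variance $s$, but its prediction error from the infinite past has variance $1$. An autoregressive error model can absorb nearly all of this mistake, so features and error lags compete. We show that such vectors $v$ are rare for every covariate process, and we obtain three results.

1. For a finite slab, the posterior identifies the true coefficient vector within any family whose log-cardinality is below $\frac n2\log\{nb^2/\log(np)\}$ by a fixed factor (Theorem 3.1). The error lags follow (Theorem 3.2). With white errors, lagged responses may be among the covariates (Theorem 3.3).
2. For the Gaussian slab, $s$ further time points suffice to recover almost all active variables, for almost all supports (Theorem 3.4).
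3. For sparse vectors both sample sizes are sharp, and below them almost nothing is recoverable (Theorem 3.5).

To first order, therefore, the independent Gaussian design is the least favourable one in the whole class. For fixed coefficients and polynomially many candidates, $O(s)$ time points suffice.

Section 2 specifies the model and priors. Section 3 states the conditions, lemmas and theorems. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Bayesian Model for Lagged Features and Error Lags

The lags in $J$ satisfy $0\le h<r$, and the covariates are observed at times $2-r,\dots,n$. Thus $n$ counts responses, and the covariate history needed to form the lags is available. There is no restriction on $p_0$ or $r$. Let $X$ be the $n\times p$ matrix with entries $x_{t-h,i}$.

As in [12], let $\epsilon_t=0$ for $t\le0$ and $q<n$. Let $A(\phi)$ be the lower triangular matrix with unit diagonal and $-\phi_l$ on its $l$th subdiagonal. Model (1) becomes
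$$
A(\phi)(y-X\beta)=u\sim N(0,\sigma^2I_n).
$$
Stars denote true values. We choose units so that $\sigma^*=1$. The posterior does not use this fact, except in Theorem 3.3.

Under the prior, each $\phi_l$ is independently zero with probability $1-\rho$ and centred normal otherwise. The variance $\sigma^2$ is inverse gamma. All hyperparameters other than $\rho$ are fixed. Let $m$ be the density of $\epsilon$ after integrating out $(\phi,\sigma^2)$. With an independent prior $\pi$ on $\beta$, the posterior is
$$
\Pi(d\beta\mid y,X)\propto m(y-X\beta)\,\pi(d\beta).
$$
We consider two choices of $\pi$, each with a point mass as its spike.

**(F) Finite slab.** Let $\mathcal A_0$ be a fixed set of $K\ge2$ real numbers that contains $0$ and has mutual distances at least $1$. Put $\mathcal A=b\mathcal A_0$, where $b>0$ may depend on $n$. The prior is uniform on a family $\mathcal B\subset\mathcal A^p$. The main examples are $\mathcal B_s$ and $\mathcal B_{\le s}$, the vectors with exactly $s$ and at most $s$ nonzero entries.

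**(G) Gaussian slab.** The support is a uniform $s$-subset of $J$. The coefficients on it are independent $N(0,b^2)$, with $b$ fixed.

## 3 Posterior Consistency and Its Threshold

All limits are taken as the problem size grows, and $n\to\infty$ in every positive result. Stack the covariate values $x_{t,i}$ into one vector $x$, ordered by time and then by series.

**Condition 1.** $x=\mu+\Psi\xi$, where $\Psi$ is a nonrandom lower triangular matrix with unit diagonal. The coordinates of $\xi$ are independent and have densities bounded by a constant $\kappa$. The vector $\mu$ may be random, and $\mu,\xi,u$ are independent.

Nothing is assumed about $\mu$ or the entries of $\Psi$ below the diagonal. The posterior does not involve $\mu$, $\Psi$ or the law of $\xi$.

The next condition requires enough prior mass near the true error law. Write $A^*=A(\phi^*)$ and $\Gamma=\|(A^*)^{-1}\|_{\rm op}$, and put
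$$
R_n=-\log\Pi\Big(\|\phi-\phi^*\|_1\le\frac1{n\Gamma},\ 1\le\sigma\le1+\frac1n\Big).
$$

**Condition 2.** $R_n=o(n\min\{1,b^2\})$.

Suppose that $\phi^*$ has $k$ nonzero entries and $\rho=1/(q+1)$. Restricting each of these entries to an interval of length $1/(kn\Gamma)$ gives
$$
R_n\le C\{(k+1)\log(n\Gamma)+\|\phi^*\|^2\}.
$$
For a fixed autoregressive polynomial with no root in the open unit disc, $\Gamma$ is polynomial in $n$. Unit roots of any fixed multiplicity are therefore allowed.

The last two conditions are needed only to express and match the thresholds.

**Condition 3.** $s\to\infty$ and $p/s\to\infty$.

- In case (F), $b$ is bounded above and $sb^2\to\infty$. Either $b$ is bounded away from zero, or $s\le p^{1-c}$ for some $c>0$.
- In case (G), $\log p/\log s\to\gamma\in(1,\infty)$.

Under Condition 3, define
$$
n^*=\frac{2s\log(p/s)}{\log(sb^2)}\quad\text{in case (F)},\qquad
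n^*=(2\gamma-1)s\quad\text{in case (G)}.
$$
The second value exceeds the first by $(1+o(1))s$. This is one observation per real coefficient, as in the information dimension of Wu and Verdú [23].

Let $\tilde X=A^*X$ be the whitened design.

**Condition 4.** $\mathbb E\|\tilde Xv\|^2\le Mn\|v\|^2$ for all $v$, where $M\ge1$ and $\log M=o(\log(sb^2))$.

Under Condition 1, $\tilde Xv$ is the sum of a term determined by $\mu$ and a term $W(v)\xi$. The matrix $W(v)$ is nonrandom and linear in $v$. Define
$$
D(v)=\det\big(I_n+W(v)W(v)^\top\big)^{1/n}.
$$
For standard normal $\xi$ and given $\mu$, this is the geometric mean of the one-step prediction variances of the residual series $u+\tilde Xv$. In an independent design with white errors it equals $1+\|v\|^2$. In a lagged design it can be far smaller.

Number the candidates $(i,h)$ as $j=1,\dots,p$, by increasing lag $h$ and then by decreasing $i$. The first lemma says that if the residuals are predictable in time, then the coefficients are predictable in this order.

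**Lemma 1.** *For each $t\le n$ and $j\le p$ there are functions $\hat v_j$ and $d_j\ge1$ of $(t,v_1,\dots,v_{j-1})$ with the following property. For every $v\in\mathbb R^p$ there is a $t$ such that*
$$
\sum_{j=1}^p\frac{(v_j-\hat v_j)^2}{d_j}\le D(v)-1,\qquad \prod_{j=1}^pd_j\le D(v)^n.
$$
*If $v_j$ is the first nonzero coordinate of $v$, then $D(v)\ge1+v_j^2$.*

The algebra behind Lemma 1 is the determinant identity of recursive least squares [9, 1], run along the lags instead of along time. A predictable vector can be described by listing the places where prediction fails, a device from online learning [3]. This yields the counting inequality. Put
$$
\Lambda=\frac{nb^2}{\log(np)},\qquad D_1=\frac{\Lambda}{\log\Lambda}.
$$

**Lemma 2.** *Let $\beta^*\in\mathcal A^p$ and $V=\beta^*-\mathcal A^p$.*

*(a) For every $\eta>0$ there is $C=C(K,\eta)$ such that, for all $D\ge1+b^2$,*
$$
\#\{v\in V:D(v)\le D\}\le D^{\eta n}\,(np)^{C(D-1)/b^2}.
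$$

*(b) For every $\alpha>0$, if $\Lambda$ exceeds a constant depending only on $K$ and $\alpha$, then*
$$
\sum_{v\in V\setminus\{0\},\ D(v)\le D_1}D(v)^{-\alpha n}\le2(1+b^2)^{-\alpha n/3}.
$$

The next lemma turns $D(v)$ into probability bounds.

**Lemma 3.** *Assume Condition 1 and let $\xi'$ be an independent copy of $\xi$. There are $C,c_0>0$, depending only on $\kappa$, such that for every $v$:*

*(a) the density of $u+\tilde Xv$ is at most $C^nD(v)^{-n/2}$;*

*(b) $\mathbb E\exp\{-\|W(v)(\xi-\xi')\|^2/32\}\le D(v)^{-c_0n}$.*

For real coefficients we need a version of the counting inequality that survives rounding.

**Lemma 4.** *Assume Conditions 1, 3 (G) and 4, and $n=O(s)$. Fix $\delta,\eta\in(0,1)$. For some $c>0$ and all large $s$, all but a fraction $e^{-cs\log s}$ of the $s$-subsets $S\subset J$ have the following property. If*
$$
|\operatorname{supp}v|\le2s,\qquad\|v\|^2\le s\log^2s,\qquad\#\{j\in S:|v_j|\ge\delta\}\ge\delta s,
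$$
*then $D(v)\ge s^{1-\eta}$.*

We can now state the main theorem.

**Theorem 3.1 (exact selection).** *Consider case (F) under Conditions 1 and 2. Suppose that $\Lambda\to\infty$ and, for some fixed $\delta>0$,*
$$
\log|\mathcal B|\le(1-\delta)\,\frac n2\log\Lambda. \tag{2}
$$
*Then $\mathbb E\,\Pi(\beta=\beta^*\mid y,X)\to1$, uniformly over $\beta^*\in\mathcal B$ and over all covariate processes satisfying Condition 1.*

*In particular, under Conditions 1–3 this holds for $\mathcal B_s$ and $\mathcal B_{\le s}$ whenever $n\ge(1+\delta)n^*$.*

For fixed $b$, the requirement $\Lambda\to\infty$ is the condition $\log p=o(n)$ of [12].

**Theorem 3.2 (joint selection).** *Under the assumptions of Theorem 3.1, the posterior of $(\phi,\sigma^2)$ is within total variation distance $o_P(1)$ of the posterior obtained by observing $\epsilon$ directly.*

*Suppose also that $q\le n/2$ and $\Gamma\le n^{O(1)}$, and that $\phi^*$ has a bounded number of nonzero entries, with moduli bounded away from $0$ and $\infty$. If $\rho=n^{-a}$ for a sufficiently large constant $a$, then Condition 2 holds automatically and*
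$$
\Pi(\beta=\beta^*,\ \operatorname{supp}\phi=\operatorname{supp}\phi^*\mid y,X)\xrightarrow{P}1.
$$

Manna and Ghosh also discuss, and set aside, the model in which lagged responses enter the regression directly. Lemma 2 applies to that model as well.

**Theorem 3.3 (feedback).** *Let $\phi^*=0$, and form the posterior with the $N(0,I_n)$ density in place of $m$. In Condition 1, replace the independence of $u$ from $(\mu,\xi)$ by the requirement that each $u_t$ be independent of the covariates up to time $t$ and $u_1,\dots,u_{t-1}$, taken together. If $\Lambda\to\infty$ and (2) holds, then the conclusion of Theorem 3.1 holds.*

The posterior mode in Theorem 3.3 is the least squares estimator over $\mathcal B$, which does not need $\sigma^*$.

**Theorem 3.4 (Gaussian slab).** *Consider case (G) under Conditions 1–4. Fix $\delta\in(0,1)$ and $C_0$, and let $(1+\delta)n^*\le n=O(s)$. For all but a fraction $e^{-cs\log s}$ of the $s$-subsets $S$, uniformly over $\beta^*$ with support $S$ and $\|\beta^*\|^2\le C_0s$,*
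$$
\mathbb E\,\Pi\big(\#\{j\in S:|\beta_j-\beta^*_j|\ge\delta\}\ge\delta s\ \big|\ y,X\big)\to0.
$$
*If $\beta^*$ is drawn from the prior, the support of a posterior draw shares $(1-o_P(1))s$ elements with the true support.*

**Theorem 3.5 (sharpness).** *Assume Conditions 1, 3 and 4. Draw $\beta^*$, independently of $(x,u)$, from prior (F) with $\mathcal B=\mathcal B_s$ or from prior (G). If $n\le(1-\delta)n^*$ for some fixed $\delta>0$, then every estimator $\hat S$ with $|\hat S|\le s$ satisfies*
$$
\mathbb E\,|\hat S\cap\operatorname{supp}\beta^*|=o(s).
$$
*This holds even if $\phi^*$, $\sigma^*$ and the law of the covariates are known.*

Theorem 3.5 holds for each design satisfying the conditions, and not only for a worst one. Its proof reuses the estimates behind the positive results. The principle that recovery at the threshold forces failure below it appears for other models in [15, 14]. Our entropy bound is a collision estimate of the kind used in the leftover hash lemma [7].

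## 4 Illustrations

**Covariate processes.** Condition 1 holds for every Gaussian process in which each value has conditional variance bounded below, given the preceding values. This includes nondegenerate vector autoregressions with stationary, unit or explosive roots, as well as long-memory and time-varying models. Taking $\Psi=I$, it also holds for an arbitrary process $\mu$ observed with independent noise of bounded density.

Condition 4 holds for centred stationary covariates whose spectral density matrix has bounded norm, provided $\|\phi^*\|_1$ is bounded. The errors may still have unit roots.

In Theorem 3.3 one may take $x_{t,1}=y_{t-1}$, whose innovation is $u_{t-1}$, provided the presample values satisfy Condition 1.

**Sample sizes.** Let the coefficients have fixed size and let $p=s^2$. The threshold is $2s$ for a finite slab and $3s$ for the Gaussian slab. It is the same whether the candidates are $p$ lags of one series, $s$ lags of each of $s$ series, or $p$ separate series. For comparison, exact selection by the lasso needs about $2s\log p$ observations in an independent Gaussian design [21].

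Theorem 3.1 does not require sparsity. For fixed $b$ and $p\to\infty$, every vector in $\mathcal A^p$ is recovered from $(2+\delta)p\log K/\log p$ time points.

**The exceptional supports in Theorem 3.4 cannot be removed.** Take white errors and one series $x_t=\xi_t-2\xi_{t-1}+\xi_{t-2}$, with $\xi_t$ standard normal. Conditions 1 and 4 hold. Let $\beta^*_h=\sin^2\{\pi h/(s+1)\}$ for $1\le h\le s$, and zero otherwise.

The second differences of $\beta^*$ are $O(s^{-2})$, so $\mathbb E\|X\beta^*\|^2=O(ns^{-3})$. For $n=O(s)$ the data are asymptotically indistinguishable from those with $\beta=0$. The same is true after shifting $\beta^*$ to a disjoint block of lags, so no method can recover both supports.

This design has sparse eigenvalues tending to zero. Nevertheless, Theorem 3.1 covers every finite-valued sparse coefficient vector in it.

## 5 Discussion

Lagging the covariates and not knowing the error autocorrelation have no first-order cost in sample size. The error model enters the proofs only through $R_n$, and the covariate dynamics enter Theorem 3.1 only through Lemma 1. Correlation conditions between active and inactive lags are therefore not needed for the joint posterior.

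The results have several limits.

- They concern the exact posterior. We make no claim about the two-stage sampler of [12] or about polynomial-time computation. Even for independent designs, computation near $n^*$ is believed to be hard [5].
- The thresholds require a diverging signal-to-noise ratio and Gaussian error innovations.
- The priors are flat over the admitted supports. Priors that penalize model size within the family are not covered.
- For the Gaussian slab we prove recovery of all but $o(s)$ variables. Exact selection of real coefficients bounded away from zero, at $n^*$ time points, is not settled here.

## Appendix: Proofs of the Results

The constants $C,c>0$ may change from line to line. We write $g$ for the $N(0,I_n)$ density, and "with high probability" means with probability tending to one. We use two published inequalities.

- **Projection bound** [16, Theorem 1.1]. Suppose a random vector has independent coordinates with densities at most $\kappa$. Then its orthogonal projection on any $d$-dimensional subspace has density at most $(C\kappa)^d$, where $C$ is absolute.
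- **Decoupling** [19, Theorem 6.1.1]. Let $B$ have zero diagonal, let $\omega$ have independent centred coordinates, and let $\omega'$ be an independent copy. Then $\mathbb EF(\omega^\top B\omega)\le\mathbb EF(4\omega^\top B\omega')$ for convex $F$.

### Proof of Lemma 1

Let $\Delta_t$ be the leading $t\times t$ principal minor of $I+W(v)W(v)^\top$, with $\Delta_0=1$. Fix $t$. The first $t$ rows of $W(v)$ involve only the innovations $\xi_{t-h,i}$ with $h\ge0$. Label the corresponding columns by $(i,h)$, and order them by increasing $h$ and then by decreasing $i$. Every candidate occurs among these labels. Extend $v$ by zero to the other labels.

In column $j$, let $e_j$ be the entry in row $t$, and let $z_j\in\mathbb R^{t-1}$ collect the entries above it. The value $x_{t'-h',i'}$ involves $\xi_{t-h,i}$ only if $(t'-h',i')$ is at or after $(t-h,i)$ in the ordering of $x$. For $t'<t$ this forces $h'<h$. For $t'=t$ it forces $(i',h')$ to be at or before $(i,h)$ in the column order. Both $\Psi$ and $A^*$ are unit lower triangular. Hence
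$$
z_j\ \text{ and }\ e_j-v_j\ \text{ are linear functions of }v_1,\dots,v_{j-1}. \tag{3}
$$

Let $Z$ have columns $z_j$. Factor $I+Z^\top Z=L\operatorname{diag}(d_j)L^\top$, with $L$ unit lower triangular. Then $d_j\ge1$ and $\prod_jd_j=\det(I+ZZ^\top)=\Delta_{t-1}$. The Schur complement formula gives
$$
\begin{aligned}
\frac{\Delta_t}{\Delta_{t-1}}
&=1+e^\top e-e^\top Z^\top(I+ZZ^\top)^{-1}Ze\\
&=1+e^\top(I+Z^\top Z)^{-1}e
=1+\sum_j\frac{(L^{-1}e)_j^2}{d_j}.
\end{aligned} \tag{4}
$$
The pivot $d_j$ and the $j$th row of $L^{-1}$ depend only on $z_1,\dots,z_j$. By (3), we can write $(L^{-1}e)_j=v_j-\hat v_j$, where $\hat v_j$ and $d_j$ depend only on $t$ and $v_1,\dots,v_{j-1}$.

The ratios (4) are at least $1$, and their product over $t$ is $D(v)^n$. So some ratio is at most $D(v)$, and $\Delta_{t-1}\le D(v)^n$ for every $t$. Dropping the labels that are not candidates preserves both inequalities of the lemma.

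Finally, let $v_j$ be the first nonzero coordinate. By (3), $z_1,\dots,z_j$ and $e_1,\dots,e_{j-1}$ vanish, and $e_j=v_j$. Thus $d_j=1$ and $\hat v_j=0$, and every ratio (4) is at least $1+v_j^2$. ∎

### Proof of Lemma 2

(a) Put $H=K^{1/\eta}$. Take $v\in V$ with $D(v)\le D$, and choose $t$ from Lemma 1.

Call $j$ *flagged* if $d_j>H$. There are at most $n\log D/\log H$ flagged indices.

At an unflagged index, guess the point of $\beta_j^*-\mathcal A$ nearest to $\hat v_j$, breaking ties by a fixed rule. A wrong guess implies $|v_j-\hat v_j|\ge b/2$. The number of wrong guesses is therefore at most $N=4H(D-1)/b^2$, and $N\ge1$.

The vector $v$ can be rebuilt coordinate by coordinate from three items: the value of $t$, the positions and correct values at the wrong guesses, and the sequence of values at the flagged indices. The flagged positions need not be recorded, because $d_j$ is determined by the coordinates already rebuilt. The number of possible $v$ is thus at most
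$$
n\,(1+pK)^N\,K^{n\log D/\log H}\le(np)^{C(D-1)/b^2}D^{\eta n}.
$$

(b) For $1\le D\le D_1$ we have $D-1\le D_1\log D$, and so
$$
(np)^{C(D-1)/b^2}=e^{Cn(D-1)/\Lambda}\le D^{Cn/\log\Lambda}.
$$
Take $\eta=\alpha/6$ and $\Lambda$ large. The count in (a) is then at most $D^{\alpha n/3}$ for $1+b^2\le D\le D_1$.

By Lemma 1, every nonzero $v\in V$ has $D(v)\ge1+b^2$. List the vectors in the sum in increasing order of $D(v)$. The $i$th one satisfies $i\le D(v)^{\alpha n/3}$, and therefore $D(v)^{-\alpha n}\le i^{-2}(1+b^2)^{-\alpha n/3}$. Sum over $i$. ∎

### Proof of Lemma 3

Write $W=W(v)$.

(a) Condition on $\mu$. We have $[\,I\ \ W\,]=(I+WW^\top)^{1/2}P$, where $P$ has orthonormal rows. Apply the projection bound to the vector $(u,\xi)$ and change variables. The density is continuous, so the bound holds everywhere.

(b) Let $E$ denote the expectation and put $\zeta=\xi-\xi'$. The coordinates of $\zeta$ are independent and symmetric, with densities at most $\kappa$. Let $\lambda_i$ be the eigenvalues of $W^\top W$. We bound $E$ in two ways.

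First, project $\zeta$ on the eigenvectors with $\lambda_i>\lambda_0$. The projection bound and Gaussian integration give
$$
E\le\prod_{\lambda_i>\lambda_0}\frac{C\kappa}{\sqrt{\lambda_i}}\le\prod_{\lambda_i>\lambda_0}(1+\lambda_i)^{-1/4}, \tag{5}
$$
provided $\lambda_0=\lambda_0(\kappa)$ is large enough.

Second, let $Q$ be $W^\top W$ with its eigenvalues truncated at $1$. Write $\zeta=H\omega$, where $H=\operatorname{diag}(|\zeta_j|)$ and $\omega$ is an independent vector of fair signs. Let $Q_1$ be $HQH$ with its eigenvalues truncated at $1$. Then $\|W\zeta\|^2\ge\omega^\top Q_1\omega$.

The matrix $HQH$ has the same eigenvalues as $Q^{1/2}H^2Q^{1/2}$. The latter dominates $Q^{1/2}\min(H^2,I)Q^{1/2}$, which has norm at most $1$. Hence
$$
\operatorname{tr}Q_1\ge\sum_jQ_{jj}\min(\zeta_j^2,1).
$$
Let $B$ be the off-diagonal part of $Q_1$. Then $\|B\|_{\rm op}\le1$ and $\|B\|_F^2\le\operatorname{tr}Q_1$. Apply decoupling, and replace both sign vectors by Gaussian vectors using $\cosh x\le e^{x^2/2}$. This gives
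$$
\mathbb E_\omega e^{-\omega^\top Q_1\omega/32}
\le e^{-\operatorname{tr}Q_1/32}\det(I-B^2/64)^{-1/2}
\le e^{-\operatorname{tr}Q_1/64}.
$$
The density bound implies $\mathbb E\min(\zeta_j^2,1)\ge c$. By independence and $e^{-x}\le1-x/2$ on $[0,1]$,
$$
E\le e^{-c\operatorname{tr}Q}\le\prod_{\lambda_i\le\lambda_0}(1+\lambda_i)^{-c'}. \tag{6}
$$
The geometric mean of (5) and (6) proves (b). ∎

### Proof of Lemma 4

Let $\mathcal V$ be the set of $v$ with $|\operatorname{supp}v|\le2s$, $\|v\|^2\le s\log^2s$ and $D(v)<s^{1-\eta}$. We round each $v\in\mathcal V$ and show that few rounded vectors arise.

Put $T(v)=W(v)W(v)^\top$. Each innovation has variance at least $1/(12\kappa^2)$. Condition 4 therefore gives $\operatorname{tr}T(v)\le CMn\|v\|^2$ for all $v$, where $M=s^{o(1)}$.

*Rounding.* Fix an integer $N$ and $a_0\in(0,1/2)$ such that
$$
3\gamma/N+2a_0<\delta(\gamma-1)/2.
$$
Put $a_i=a_0(\eta/2)^i$. Given $v\in\mathcal V$, there is $i\in\{0,\dots,N-1\}$ such that at most $2s/N$ coordinates have modulus in $[s^{-a_i},s^{-a_{i+1}})$. Set
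$$
a=a_i,\qquad\theta=s^{-a\eta/2},\qquad\lambda=s^{1-2a}.
$$
Round each coordinate of $v$ toward zero to the grid $s^{-a}\mathbb Z$, and call the result $w$. Then $\|v-w\|^2\le2\lambda$. For large $s$, all but at most $2s/N$ of the nonzero coordinates of $w$ have modulus at least $\theta/2$.

*The rounded vector is predictable.* The function
$$
F(z)=\frac{\log\det(s^zI+T(v))}{n\log s}
$$
is convex. We have $F(0)\le1-\eta$. The trace bound and the arithmetic-geometric mean inequality give $F(1)\le1+o(1)$. Thus $F(1-2a)\le1-2a\eta+o(1)$.

Also $T(w)\preceq2T(v)+2T(v-w)$ and $\operatorname{tr}T(v-w)\le CMn\lambda$. It follows that
$$
\lambda D(w/\sqrt\lambda)=\det(\lambda I+T(w))^{1/n}
\le2(1+CM)\det(\lambda I+T(v))^{1/n}\le s^{1-2a\eta+o(1)}.
$$
Apply Lemma 1 to $w/\sqrt\lambda$ and rescale. For some $t$, there are functions $\hat w_j$ and $d_j$ of $(i,t,w_1,\dots,w_{j-1})$ with
$$
\sum_j\frac{(w_j-\hat w_j)^2}{d_j}\le s^{1-2a\eta+o(1)},\qquad\prod_jd_j\le s^n.
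$$
The $o(1)$ terms are uniform over $\mathcal V$.

*Counting.* Call $j$ a *miss* if $d_j\le2$ and $|w_j-\hat w_j|\ge\theta/4$. There are at most $s^{1-a\eta+o(1)}=o(s)$ misses.

Call $j$ *announced* if $d_j>2$ or $|\hat w_j|\ge\theta/4$. This is determined by $i$, $t$ and the earlier coordinates. An announced index has $d_j>2$, or has $w_j\ne0$, or is a miss. So there are at most $n\log_2s+3s\le Cs\log s$ announced indices.

An unannounced index with $|w_j|\ge\theta/2$ is a miss. So at most $3s/N$ nonzero coordinates are unannounced.

The vector $w$ is determined by the following items:

- the pair $(i,t)$, with at most $Nn$ choices;
- the positions of its unannounced nonzero coordinates, with at most $(1+p)^{3s/N}$ choices;
- the ranks, among the announced indices, of its other nonzero coordinates, with at most $(C\log s)^{2s}$ choices;
- its sequence of nonzero values, with at most $(Cs^{a}\log s)^{2s}$ choices.

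The last bound counts the points of $\mathbb Z^{2s}$ with $\ell_1$ norm at most $\sqrt2\,s^{1+a}\log s$. In total there are at most $\exp\{(3\gamma/N+2a_0+o(1))s\log s\}$ rounded vectors.

*Conclusion.* If $S$ fails the stated property, then $|S\cap\operatorname{supp}w|\ge\delta s$ for one of these vectors $w$. For fixed $w$ and uniform $S$, this has probability at most
$$
2^{2s}(s/p)^{\delta s}=\exp\{-(\delta(\gamma-1)-o(1))s\log s\}.
$$
A union bound completes the proof. ∎

### Proof of Theorem 3.1

Put $\tilde m(w)=m((A^*)^{-1}w)$. This is a probability density because $\det A^*=1$. On the set defining $R_n$ we have $\|A(\phi)(A^*)^{-1}w\|\le(1+1/n)\|w\|$, $\sigma\ge1$ and $\sigma^{-n}\ge e^{-1}$. Therefore
$$
\tilde m(w)\ge g(w)\exp\Big\{-R_n-1-\frac{3\|w\|^2}{2n}\Big\}. \tag{7}
$$
For $v=\beta^*-\beta$, put $L_v=\tilde m(u+\tilde Xv)/g(u)$. The event $\|u\|^2\le2n$ has high probability. On it, (7) gives
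$$
\Pi(\beta\ne\beta^*\mid y,X)\le e^{R_n+4}\sum_{v\in(\beta^*-\mathcal B)\setminus\{0\}}L_v.
$$
Call $v$ *near* if $D(v)\le D_1$, and *far* otherwise.

For near vectors we use a fractional moment, as in Gallager's coding bound [4]. Conditionally on $\mu$, the Cauchy–Schwarz inequality and Lemma 3(b) give
$$
\begin{aligned}
\mathbb EL_v^{1/2}
&=\int\tilde m(z)^{1/2}\,\mathbb E\big[g(z-\tilde Xv)^{1/2}\big]\,dz\\
&\le\Big(\mathbb E\,e^{-\|W(v)(\xi-\xi')\|^2/8}\Big)^{1/2}\le D(v)^{-c_0n/2}.
\end{aligned}
$$
Here we used $\int\sqrt{g(z-a)g(z-a')}\,dz=e^{-\|a-a'\|^2/8}$. By subadditivity of the square root and Lemma 2(b),
$$
\mathbb E\Big(e^{R_n+4}\sum_{\rm near}L_v\Big)^{1/2}\le2e^{R_n/2+2}(1+b^2)^{-c_0n/6}.
$$
This tends to zero by Condition 2, since $n\min\{1,b^2\}\to\infty$.

For far vectors, $g(u)\ge(2\pi)^{-n/2}e^{-n}$ on our event. Lemma 3(a) gives $\mathbb E\,\tilde m(u+\tilde Xv)\le C^nD_1^{-n/2}$. By (2), their expected contribution on the event is at most
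$$
e^{R_n+4}\,|\mathcal B|\,C^nD_1^{-n/2}\le\big(C\Lambda^{-\delta}\log\Lambda\big)^{n/2}\to0.
$$
None of these bounds depends on $\beta^*$, $\mu$ or $\Psi$. This proves the first assertion.

Now assume Condition 3 and put $\ell=\log(sb^2)$. We have
$$
\Lambda=\frac n{n^*}\cdot\frac{2e^\ell}{\ell}\cdot\frac{\log(p/s)}{\log(np)}.
$$
Here $n^*=o(p)$, and Condition 3 gives $\log p/\log(p/s)=O(\ell)$. Hence
$$
\log\Lambda=(1+o(1))\ell\qquad\text{for }n^*/\ell\le n\le n^*. \tag{8}
$$
Since $\Lambda$ increases with $n$, every $n\ge(1+\delta)n^*$ satisfies $\Lambda\to\infty$ and
$$
\tfrac n2\log\Lambda\ge(1+\delta-o(1))s\log(p/s).
$$
Finally, $\log|\mathcal B_{\le s}|\le s\log(eKp/s)=(1+o(1))s\log(p/s)$. So (2) holds with a smaller $\delta$. ∎

### Proof of Theorem 3.2

Given $\beta=\beta^*$, the posterior of $(\phi,\sigma^2)$ is exactly the posterior based on $\epsilon$. The total variation distance is thus at most $\Pi(\beta\ne\beta^*\mid y,X)$.

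It remains to prove lag selection from $\epsilon$. Let $k=|\operatorname{supp}\phi^*|$ and $a\ge1$. The assumptions give $e^{-R_n-4}\ge\rho^kn^{-C_1}$, where $C_1$ does not depend on $a$. So $R_n=O(\log n)$, and Condition 2 follows from $\Lambda\to\infty$. By (7), $\tilde m(u)/g(u)\ge\rho^kn^{-C_1}$ with high probability.

The expected contribution of a parameter set to $\tilde m(u)/g(u)$ equals its prior mass. The set where $\phi$ has more than $k$ lags or $\|\phi\|>n$ has mass at most $(q\rho)^{k+1}+e^{-cn^2}$. It is negligible if $a>C_1+k+1$.

Every other $\phi$ with the wrong support has at most $k$ lags and omits a true one. For such $\phi$, put $A=A(\phi)$, $G=A(A^*)^{-1}$, $\Sigma=(A^\top A)^{-1}$ and $\Sigma^*=(A^{*\top}A^*)^{-1}$. Then
$$
\mathbb Ee^{-(\|Gu\|^2-\|u\|^2)/4}
=\det\Big(\frac{I+GG^\top}2\Big)^{-1/2}
=\det\Big(\frac{\Sigma+\Sigma^*}2\Big)^{-1/2}.
$$
The $t$th Cholesky pivot of $(\Sigma+\Sigma^*)/2$ is the minimum of $\frac12(\|zA^{-1}\|^2+\|z(A^*)^{-1}\|^2)$ over row vectors $z$ with $z_t=1$ and later entries zero.

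Let $\mathbf e_t$ be the $t$th coordinate row vector. Write $zA^{-1}=\mathbf e_t+f$ and $z(A^*)^{-1}=\mathbf e_t+f^*$, where $f$ and $f^*$ vanish from coordinate $t$ onward. The objective is $1+\frac12(\|f\|^2+\|f^*\|^2)$, so every pivot is at least $1$. Moreover $\mathbf e_t(A^*-A)=fA-f^*A^*$. For $t>q$, applying Cauchy–Schwarz to each entry shows that the pivot is at least
$$
1+\frac{\|\phi-\phi^*\|_\infty^2}{2(2+\|\phi\|^2+\|\phi^*\|^2)}\ge1+c.
$$
The last step uses $\|\phi-\phi^*\|_\infty\ge c$ and $\|\phi\|\le\|\phi^*\|+\sqrt{2k}\,\|\phi-\phi^*\|_\infty$.

Since $q\le n/2$, Markov's inequality gives $\|Gu\|^2\ge\|u\|^2+cn$ outside an event of probability $e^{-cn}$.

For each of these supports, take an $\ell_1$ net of $\{\|\phi\|\le n\}$ with mesh $1/(n\Gamma)$. The nets contain polynomially many points in total. Moving to the nearest net point changes $\|Gu\|$ by at most $\|u\|/n$. Since $\|u\|^2/n\to1$ in probability, with high probability $\|A(\phi)\epsilon\|^2\ge(1+c)n$ for all these $\phi$ at once.

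Their likelihood, maximized over $\sigma$, is then at most $\{2\pi e(1+c)\}^{-n/2}\le e^{-c'n}g(u)$. This is negligible against $\rho^kn^{-C_1}g(u)$. ∎

### Proof of Theorem 3.3

The posterior odds against $\beta^*$ are now $\sum_{v\ne0}L_v$, where $L_v=\exp(-u^\top Xv-\|Xv\|^2/2)$. Conditioning successively in $t$ gives
$$
\mathbb E\exp(-u^\top Xv/2-\|Xv\|^2/8)=1.
$$
By Cauchy–Schwarz, $\mathbb EL_v^{1/4}\le(\mathbb Ee^{-\|Xv\|^2/8})^{1/2}$. Conditionally on $\mu$, the inequality $\|a\|^2+\|a'\|^2\ge\|a-a'\|^2/2$ and Lemma 3(b) give
$$
\big(\mathbb Ee^{-\|Xv\|^2/8}\big)^2\le\mathbb Ee^{-\|W(v)(\xi-\xi')\|^2/16}\le D(v)^{-c_0n}.
$$
Thus $\mathbb EL_v^{1/4}\le D(v)^{-c_0n/4}$. By Lemma 2(b), the sum over near vectors tends to zero in probability.

For far vectors, $L_v\le\exp(\|u\|^2-\|Xv\|^2/4)$. Let $u'$ be an independent $N(0,I_n)$ vector. Then $\mathbb Ee^{-\|Xv\|^2/4}$ is $(2\pi)^{n/2}$ times the density of $u'+Xv/\sqrt2$ at zero. By Lemma 3(a) and $D(v/\sqrt2)\ge D(v)/2$, it is at most $C^nD_1^{-n/2}$. On the event $\|u\|^2\le2n$, the proof ends as for Theorem 3.1. ∎

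### Proof of Theorem 3.4

Write $v=\beta^*-\beta$. The posterior is proportional to $\tilde m(u+\tilde Xv)\,\pi(d\beta)$.

To bound the denominator, consider the vectors $\beta$ with support $S$ and $\|v\|_\infty\le(sM)^{-1/2}$. Their prior mass is at least
$$
\binom ps^{-1}(sM)^{-s/2}e^{-Cs}=\exp\{-(\gamma-\tfrac12+o(1))s\log s\}.
$$
For each of them, $\mathbb E\|u+\tilde Xv\|^2\le2n$ by Condition 4. By (7), $\log\tilde m(w)\ge-Cn-2\|w\|^2$. Jensen's inequality shows that the prior average of $\tilde m(u+\tilde Xv)$ over this set is at least $e^{-O_P(n)}$. With high probability, the denominator is therefore at least $s^{-(1+o(1))n^*/2}$.

For the numerator, choose $\eta>0$ with $(1-\eta)(1+\delta)>1$, and let $S$ have the property in Lemma 4. The vectors with $\|v\|^2>s\log^2s$ have prior mass at most $e^{-cs\log^2s}$. Every other $\beta$ in the event of the theorem has $D(v)\ge s^{1-\eta}$. By Lemma 3(a), the expected numerator is at most
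$$
C^n\big(e^{-cs\log^2s}+s^{-(1-\eta)n/2}\big).
$$
This is smaller than the bound on the denominator by a factor $e^{-cs\log s}$. Markov's inequality proves the first assertion.

Now draw $\beta^*$ from the prior. With high probability its support has the property in Lemma 4, $\|\beta^*\|^2\le2b^2s$, and at most $C\delta s$ active coefficients have modulus below $\delta$. A posterior draw then omits at most $(C+1)\delta s$ active variables, with high probability. The hypothesis on $n$ remains true when $\delta$ is decreased, which gives the second assertion. ∎

### Proof of Theorem 3.5

Write $\beta=\beta^*$, $S=\operatorname{supp}\beta$, $\ell=\log(sb^2)$ and $\tilde y=A^*y=\tilde X\beta+u$. Put $\mathcal H=s\log(p/s)$. In both cases $n^*\ell=O(\mathcal H)$.

Choose a uniform subset $S_1\subset S$ of size $s_1=\lfloor\delta s/2\rfloor$. Let $S_2=S\setminus S_1$ and $s_2=s-s_1$. Let $\beta^{(1)}$ be the restriction of $\beta$ to $S_1$.

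*Step 1: reduction to an information bound.* If $S_1$ were independent of $\hat S$, we would have
$$
\mathbb E(p/s)^{|\hat S\cap S_1|}\le\sum_i\binom{s_1}{i}(s/p)^i(p/s)^i=2^{s_1}.
$$
The Donsker–Varadhan variational inequality therefore gives
$$
\frac{s_1}s\,\mathbb E|\hat S\cap S|\,\log(p/s)
=\mathbb E|\hat S\cap S_1|\,\log(p/s)
\le I(\beta^{(1)};\tilde y\mid X)+s_1\log2.
$$
It suffices to show that this mutual information is $o(\mathcal H)$.

Let $f$ be the conditional density of $\tilde y$ given $(X,\beta^{(1)})$, so that
$$
f(\tilde y)=\int g\big(u+\tilde X(\beta-\beta')\big)\,\pi(d\beta'\mid\beta^{(1)})\le1. \tag{9}
$$
The mutual information equals $h(\tilde y\mid X)+\mathbb E\log f(\tilde y)$, where $h$ is differential entropy. Condition 4 and the Gaussian maximum entropy bound give $h(\tilde y\mid X)\le(1+o(1))n\ell/2$.

This settles the case $n\le n^*/\ell$, so assume $n>n^*/\ell$. Since $f\le1$, it is enough to prove that, for every small $\eta>0$,
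$$
f(\tilde y)\le\exp(-n\ell/2+C\eta\mathcal H)\quad\text{with high probability}, \tag{10}
$$
where $C$ does not depend on $\eta$.

*Step 2: the finite slab.* The conditional prior in (9) is uniform on at least $(p/s)^{s_2}\ge e^{n\ell/2}$ vectors. Given $\beta$ and $S_1$, Lemma 3(a) and Lemma 2(b) with $\alpha=1/2$ give
$$
\mathbb Ef(\tilde y)\le C^n\big(3e^{-n\ell/2}+D_1^{-n/2}\big).
$$
By (8), $\log D_1=(1+o(1))\ell$. Also $n=o(\mathcal H)$. Markov's inequality gives (10).

*Step 3: singular values in the Gaussian case.* Here $\ell=\log s+O(1)$ and $s^{1-o(1)}\le n=O(s)$. Choose $S_3\subset S_2$, independently of $(X,u)$, of size $s_3=\min\{s_2,\lfloor(1-\eta)n\rfloor\}$. We claim that, with high probability, fewer than $\eta s$ eigenvalues of $\tilde X_{S_3}^\top\tilde X_{S_3}$ are below $s^{1-\eta}$.

Suppose otherwise. Then $\|\tilde Xv\|^2\le s^{1-\eta}\|v\|^2$ on a subspace of $\mathbb R^{S_3}$ of dimension at least $\eta s$. Take an extreme point $v$ of the intersection of this subspace with $[-1,1]^{S_3}$. It has at least $\eta s$ coordinates equal to $\pm1$.

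We use random rounding, as in [10]. Round the coordinates of $v$ independently and without bias to neighbouring points of the grid $\lceil s^{\eta/2}\rceil^{-1}\mathbb Z$. Some outcome $w$ satisfies
$$
\|\tilde Xw\|^2\le s^{2-\eta}+s^{-\eta}\|\tilde X_{S_3}\|_F^2.
$$
It still lies in the cube and has at least $\eta s$ coordinates equal to $\pm1$. With high probability, $\|\tilde X_{S_3}\|_F^2\le Mns\log s$ and $\|u\|^2\le2n$. On that event,
$$
\|u+\tilde Xw\|^2\le n\,s^{1-\eta+o(1)}. \tag{11}
$$

By Lemma 4, with high probability over $S$, every grid vector in the cube with that many coordinates $\pm1$ has $D(w)\ge s^{1-\eta^2/2}$. A ball of radius $R\sqrt n$ in $\mathbb R^n$ has volume at most $(CR)^n$. By Lemma 3(a), each fixed $w$ thus satisfies (11) with probability at most $s^{-(\eta-\eta^2/2-o(1))n/2}$.

The number of grid vectors is at most $(5s^{\eta/2})^{s_3}\le s^{(\eta-\eta^2+o(1))n/2}$. The union bound tends to zero, which proves the claim.

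*Step 4: conclusion in the Gaussian case.* Choose $\eta'\in(0,\eta)$ so that, with high probability, at most $\eta s$ active coefficients have modulus below $\eta'$. Also $\|\beta\|^2\le2b^2s$ with high probability. Let $S'=\operatorname{supp}\beta'$, and cover the integral (9) by three parts.

1. The part where $\|\beta-\beta'\|^2>s\log^2s$ contributes at most $e^{-cs\log^2s}$.

2. Suppose $\|\beta-\beta'\|^2\le s\log^2s$ and $|S\setminus S'|\ge2\eta s$. Then $\beta-\beta'$ has at least $\eta s$ coordinates in $S$ of modulus at least $\eta'$. With high probability over $S$, Lemmas 4 and 3(a) bound the conditional expectation of this part by $C^ns^{-(1-\eta)n/2}$.

3. The supports with $|S\setminus S'|<2\eta s$ have conditional prior mass at most $2^s(s/p)^{s_2-2\eta s}$. For each of them, the integral over the coefficients on $U=S'\setminus S_1$ is a Gaussian density, so it is at most $\det(I+b^2\tilde X_U^\top\tilde X_U)^{-1/2}$. By Step 3 and interlacing, $\tilde X_U^\top\tilde X_U$ has at least $s_3-3\eta s$ eigenvalues of size at least $s^{1-\eta}$. This part therefore contributes at most
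$$
\exp\Big\{-\Big((\gamma-1)s_2+\tfrac12\min\{s_2,n\}-C\eta s\Big)\log s\Big\}.
$$

Since $n\le(1-\delta)(2\gamma-1)s\le(2\gamma-1)s_2$, we have $(\gamma-1)s_2+\frac12\min\{s_2,n\}\ge n/2$. Apply Markov's inequality to the second part and add the three bounds. This gives (10) and completes the proof. ∎
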